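# Approximating the Merchant Subtour Problem for a Van of Fixed Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Merchant Subtour Problem, a van that holds $D$ units visits each city at most once, within a time limit, and earns revenue by carrying goods between pairs of cities. We ask whether the achievable approximation ratio must deteriorate as the van gets larger. If the travel times obey the triangle inequality, it need not: for every fixed $D$ the revenue can be approximated in polynomial time within an absolute constant, even for asymmetric times. The algorithm is a reduction to orienteering. Its constant is large, and the exponent of its running time depends on $D$.

Without a time limit we determine the best constant. For every fixed $D$, a randomised algorithm earns a fraction $1/2-\varepsilon$ of the optimal revenue in expectation. For every sufficiently large fixed $D$, earning $1/2+\varepsilon$ is $\mathcal{NP}$-hard.

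## 1 Introduction

The merchant of Verweij and Aardal [15] chooses both a route and the goods to carry along it. They show that loading the van on a given route is easy and that the full problem is $\mathcal{NP}$-hard. The capacity $D$ plays no further part in their work, as it can be scaled away. For approximation, however, it seems to matter. One can split an optimal load into $D$ loads of one unit and aim for the best of these, but that loses a factor $D$. Making a separate round for each batch of goods is not possible either, because no city may be visited twice.

We ask whether a loss that grows with $D$ is necessary when $D$ is fixed, and show that it is not. Under the triangle inequality, an $\alpha$-approximation for orienteering gives an $O(\alpha)$-approximation for the merchant's revenue, where the hidden constant does not depend on $D$ (Theorem 4.4). The capacity, the time limit and the single-visit rule all hold exactly. Constant values of $\alpha$ are known, also for asymmetric times. Without a time limit, the best ratio achievable for all fixed capacities is 2, up to an arbitrarily small error and allowing randomisation (Theorems 2.1 and 2.3).

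### 1.1 Problem Definition

An instance has a set $V$ of $n$ cities with a depot $s$, non-negative integer travel times $t(u,v)$, a time limit $T\in\mathbb N$ and a capacity $D\ge1$. A *commodity* is an ordered pair $k=(u,v)$ of distinct cities, with a demand $d_k\in\mathbb N$ and a revenue $w_k\in\mathbb N$ per unit. One unit of it is a *parcel*, with source $u$ and destination $v$. These two cities are its *ends*.

**Assumption 1.1.** *The times form a directed metric: $t(v,v)=0$ and $t(u,v)\le t(u,x)+t(x,v)$ for all $u,v,x$.*

**Definition 1.1.** A *trip* is a possibly empty sequence of distinct cities of $V\setminus\{s\}$, called its *stops*, together with a multiset of parcels such that

(i) each parcel goes from a stop to a later stop,

(ii) at most $D$ parcels pass over each arc between consecutive stops, and

(iii) there are at most $d_k$ parcels of each commodity $k$.

A *subtour* is defined in the same way, with $s$ added as first and last stop. It is *feasible* if its travel time is at most $T$. We write $w(P)$ for the total revenue of the parcels of $P$. The *revenue MSP* asks for a feasible subtour of maximum revenue, and OPT denotes this maximum. Travel costs, which are subtracted from the revenue in [15], are treated in Section 2.3 and Corollary 4.5.

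In *orienteering*, the cities have non-negative prizes, and one seeks a cycle through $s$ of maximum prize within a time limit. It is the special case of the revenue MSP with $D=1$ in which each prize is paid for one parcel between two copies of a city.

### 1.2 Related Literature

We know of no earlier approximation guarantee for the MSP. The closest results allow repeated visits and assume symmetric times. Ye, Chen and Chen [16] obtain a fraction $1-e^{-1/2}-\varepsilon$ of the optimal revenue with a vehicle of capacity one. For dial-a-ride, where all parcels must be delivered at minimum length, the method of Charikar and Raghavachari [4] gives ratio $O(\sqrt D\log n)$. The reduction of Gupta, Hajiaghayi, Nagarajan and Ravi [10] gives $O(\log^2 n)$ for fixed $D$. Recent bounds are in Zhao and Xiao [17].

Symmetric orienteering has constant-factor algorithms due to Blum et al. [3] and Bansal et al. [2]. From them we take the notion of excess and its use in meeting a time limit. Zhao and Xiao [18, Theorem 1] give a deterministic polynomial-time constant-factor algorithm for directed orienteering with non-negative prizes. Our Section 3.2 is a version, for a loaded van, of the reversible intervals and midpoint tests in their Section 3. It uses the regret metric of Friggstad and Swamy [9].

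Our price updates resemble the greedy auction algorithm of Dobzinski, Nisan and Schapira [6]. The rounding in Section 2.1 is that of Kleinberg and Tardos [11]; see also Abraham et al. [1]. The lower bound starts from Feige's coverage instances [7, 8] and copies sets in the manner of Trevisan [14]. The main new ingredient is the decomposition in Section 3.3, whose total length has a bound independent of $D$.

## 2 Unlimited Time and Complexity

### 2.1 Rounding a Linear Program

In this section and the next we drop the time limit by taking $t=0$.

**Theorem 2.1.** *For fixed $D$ and $\varepsilon>0$, the revenue MSP with $t=0$ has a randomised polynomial-time algorithm with expected revenue at least $(1/2-\varepsilon)\mathrm{OPT}$.*

*Proof.* Take an optimal subtour, and regard its two visits to $s$ as different stops. The graph whose vertices are the stops and whose edges are the parcels has maximum degree at most $2D$. Its cutwidth, and hence its treewidth, is at most $D$.

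A graph of treewidth at most $k\ge1$ and degree at most $\Delta\ge1$ has a partition of its vertices into bags of size $O(k\Delta)$, arranged in a tree, such that each edge lies within a bag or joins adjacent bags [5]. Take such a tree, root it, and put $h=\lceil1/\varepsilon\rceil$. For a residue $i$ modulo $h$, delete the parcels joining a bag of depth congruent to $i$ to its parent. For some $i$ this loses at most $\varepsilon\,\mathrm{OPT}$. Each remaining component spans at most $h$ depths, and each bag is joined by parcels to $O(D^3)$ others. So each component has at most $\sigma$ stops, for some $\sigma=\sigma(D,\varepsilon)$.

The components containing the two depot visits form a subtour $R$ with at most $2\sigma$ stops, which we guess. Let $D'$ be the spare capacity on a least loaded arc of $R$. All other components belong to the family $\mathcal Q$ of trips that avoid $R$, have at most $\sigma$ stops and respect capacity $D'$. Conversely, disjoint members of $\mathcal Q$ can be inserted into that arc one after another. Solve

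$$\max\Big\{\sum_{Q\in\mathcal Q}w(Q)y_Q \;\Big|\; \sum_{Q\ni v}y_Q\le1\ \ \forall v\in V,\ \ y\ge0\Big\}.$$

Its value is at least $(1-\varepsilon)\mathrm{OPT}-w(R)$.

Order the trips with $y_Q>0$ by drawing them without replacement, with probabilities proportional to $y$. Give each city to the first trip containing it. Keep a parcel if its trip receives both its ends. The trips containing either of two given cities have total $y$-value at most 2, so a parcel of $Q$ is kept with probability at least $y_Q/2$. Inserting the resulting disjoint trips into $R$ proves the theorem. □

### 2.2 A Matching Lower Bound

The following lemma is essentially from [7, 8]. We include the argument because we need $k$ and $f$ to be constants.

**Lemma 2.2.** *For each small $\eta>0$ there are $k$ and $f\ge2$ with the following property. Given a family of $k$-subsets of a set $U$, with each element in at most $f$ of them, it is $\mathcal{NP}$-hard to distinguish between:*

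*(i) some of the sets partition $U$;*

*(ii) for every $r$, any $r$ sets cover at most a fraction $1-e^{-rk/|U|}+\eta$ of $U$.*

*Proof.* Put $\delta=\eta/3$ and $\beta_0=\ln(1/\eta)$. Consider label cover on a biregular bipartite graph with sides $X,Y$ and projections $\pi_{xy}:\Sigma_X\to\Sigma_Y$. With suitable constant degrees and alphabets, it is $\mathcal{NP}$-hard to distinguish value 1 from value below $\delta^4/(4\beta_0)$ [7, 13].

The elements of $U$ are the pairs $(y,\phi)$, where $y\in Y$ and $\phi$ maps $\Sigma_Y$ to the neighbours of $y$. For $x\in X$ and $\lambda\in\Sigma_X$, take the set of all $(y,\phi)$ with $y$ adjacent to $x$ and $\phi(\pi_{xy}(\lambda))=x$. These sets have constant size $k=|U|/|X|$, and each element lies in a bounded number of them. A perfect labelling gives a partition.

Suppose the value is small. A choice of $r=\beta|X|$ sets gives a list $L_x$ of labels for each $x$. We may assume $\beta\le\beta_0$, since otherwise (ii) is trivial. Let $q_{y\ell}$ be the fraction of neighbours $x$ of $y$ with $\ell\in\pi_{xy}(L_x)$. Call $y$ *bad* if $q_{y\ell}>\delta$ for some $\ell$.

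If a fraction $\delta$ of $Y$ were bad, we could give each bad $y$ such a label $\ell$, and each $x$ a random label from $L_x$. At most a fraction $\delta^2/2$ of the edges have $|L_x|>2\beta_0/\delta^2$. The expected value would thus be at least $\delta^4/(4\beta_0)$, a contradiction.

The uncovered fraction of the elements at $y$ is $\prod_\ell(1-q_{y\ell})$, and the mean over $y$ of $\sum_\ell q_{y\ell}$ is at most $\beta$. By convexity, the uncovered fraction of $U$ is at least $e^{-\beta/(1-\delta)}-\delta\ge e^{-\beta}-\eta$. □

**Theorem 2.3.** *For each $\varepsilon>0$ and each sufficiently large fixed $D$, it is $\mathcal{NP}$-hard to earn $(1/2+\varepsilon)\mathrm{OPT}$ in the revenue MSP, even with $t=0$, unit demands and unit revenues.*

*Proof.* Take an instance from Lemma 2.2, with $1/\eta$ a large integer. If $D$ is large enough, there is an integer $N\ge f^3/\eta^4$ such that $\kappa=kN^{f-1}$ satisfies $\kappa^2\le D\le2\kappa^2$.

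The cities other than the depot are the $\nu=|U|N^f$ pairs in $U\times\{1,\dots,N\}^f$. For each $x\in U$, give the sets $S\ni x$ distinct indices $i(x,S)\le f$. For each set $S$ and each $j\le N$, define the *clique*

$$C(S,j)=\{(x,z)\mid x\in S,\ z_{i(x,S)}=j\}.$$

A clique has $\kappa$ cities, a city is in at most $f$ cliques, and two cliques share at most $\kappa/N$ cities. Order the cities arbitrarily. Create a commodity $(u,v)$ whenever $u<v$ lie in a common clique.

In case (i), some cliques partition the cities. Visiting them one at a time earns $\nu(\kappa-1)/2\ge(1-\eta)\kappa\nu/2$.

In case (ii), we first claim that any $r$ cliques cover at most

$$(1-e^{-r\kappa/\nu}+\eta)\,\nu\tag{1}$$

cities. Let $y_S$ be the fraction of the cliques $C(S,\cdot)$ that are chosen. The covered fraction equals the expected fraction of $U$ covered when each $S$ is picked independently with probability $y_S$. The expected number of sets picked is $r/N$, so the claim follows from (ii) and concavity.

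Cut any subtour into consecutive *windows* of $\kappa/\eta$ non-depot stops, the last possibly shorter. At most $D\eta\nu/\kappa\le2\eta\kappa\nu$ parcels join different windows. The other parcels number at most $\frac12\sum_{Z,C}|C\cap Z|^2$, summed over windows $Z$ and cliques $C$.

Intersections of size below $\eta\kappa/f$ contribute at most $\eta\kappa\nu$ to $\sum_{Z,C}|C\cap Z|^2$. Each window has at most $f^2/\eta^2$ other intersections. From each of these, remove the cities it shares with another one. By the choice of $N$, this removes at most a fraction $\eta$ of it. We obtain pairwise disjoint sets $A_1,A_2,\dots$, each inside a clique, which we number by non-increasing size.

Define $a(\beta)=|A_i|/\kappa$ for $(i-1)\kappa/\nu\le\beta<i\kappa/\nu$, and $a(\beta)=0$ beyond the last set. By (1) and concavity, $\int_0^\beta a\le1-e^{-\beta}+\eta$ for all $\beta\ge0$. Integrating over level sets gives

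$$\int_0^\infty a g\le\int_0^\infty e^{-\beta}g+\eta$$

for every non-increasing $g$ with values in $[0,1]$. Taking $g=a$ and then $g=e^{-\beta}$ yields $\int a^2\le\frac12+2\eta$. Since $\sum_i|A_i|^2=\kappa\nu\int a^2$, the revenue is at most

$$\frac{\kappa\nu}{2}\Big(5\eta+\frac{1/2+2\eta}{(1-\eta)^2}\Big).$$

The ratio between the two cases tends to $1/2$ as $\eta\to0$. □

### 2.3 The Role of the Restrictions

We cannot expect a constant ratio when $D$ is part of the input. Given a graph, create commodities of unit demand and revenue in both directions for each edge. Take unit times, $T=k+1$ and $D=k^2$. Then OPT is the largest number of edges spanned by $k$ vertices. Under the Exponential Time Hypothesis, this has no polynomial-time constant-factor approximation [12].

Nor can the net profit be approximated within any factor, unless $\mathcal P=\mathcal{NP}$. Given a graph on an even number $m$ of vertices, represent each vertex by two cities at distance zero, with one parcel of revenue 2 between them. Let the distance be 1 between adjacent vertices, 2 between other vertices, and $m/2$ to and from the depot. Let cost equal distance, and let $T$ be large. Delivering $h\ge1$ parcels gives profit at most $h+1-m$, and positive profit is possible exactly when the graph has a Hamiltonian path.

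The rest of the paper deals with an arbitrary time limit. Section 3 decomposes a trip into parts that can be searched for efficiently. Section 4 assembles such parts into a subtour.

## 3 Decomposing a Trip

### 3.1 Notation

In this section $\rho$ is any directed metric with non-negative integer values. For a trip $P$ with first stop $a$ and last stop $b$, let $\rho(P)$ be its length. Its *closed length* is $\rho^\circ(P)=\rho(P)+\rho(b,a)$, and its *excess* is $\rho(P)-\rho(a,b)$. The function

$$\rho_a(u,v)=\rho(a,u)+\rho(u,v)-\rho(a,v)$$

is again a non-negative directed metric. Closed walks have the same length under $\rho$ and $\rho_a$. The $\rho_a$-length of a walk starting at $a$ is its excess.

A stop is *idle* if it is not an end of any parcel. A *subtrip* is obtained by deleting some parcels and then some idle stops. This increases neither the length nor the closed length. A *segment* consists of consecutive stops and all parcels with both ends among them. Its excess is at most that of the whole trip.

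**Proposition 3.1.** *At most $2D$ stops of a segment are ends of parcels that do not belong to the segment.*

*Proof.* Each such parcel has exactly one end in the segment, and passes over the arc entering it or the arc leaving it. □

### 3.2 One-Way Trips

A dynamic program can remember the load of the van, but not the set of cities visited. We now describe trips for which local tests exclude repeated visits.

A *frame* is a triple $(a,b,e)$ of two cities and a number $e\in\mathbb N$. A trip $Q$ *fits* the frame if the walk $a,Q,b$ has length at most $\rho(a,b)+e$.

**Definition 3.1.** A trip with stops $v_1,\dots,v_m$ is *one-way* for $(a,b,e)$ if it is empty or both of the following hold.

(i) There are integer times $\tau_i\ge0$ with $\tau_i+\rho_a(v_i,v_{i+1})\le\tau_{i+1}$ for $i<m$, and $\tau_m+\rho_a(v_m,b)\le e$.

(ii) The stops can be cut into groups of at most $2D$ consecutive stops so that, for $i<j$ in different groups,

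$$\rho_a(v_j,v_i)>5(\tau_j-\tau_i).\tag{2}$$

As $\rho_a(a,v_1)=0$, condition (i) alone implies that the trip fits the frame.

**Lemma 3.2.** *A trip from $a$ to $b$ of excess $e$ can be cut into segments, called blocks, of total closed length at most $12e$, with the following property. Deleting the parcels of the blocks, and then all idle stops, leaves a one-way trip for $(a,b,e)$.*

We call this one-way trip the *skeleton*.

*Proof.* Let $\tau_i$ be the $\rho_a$-length of the trip up to its $i$th stop. Call an interval $[i,j]$ with $i<j$ *reversible* if it violates (2). Cut the trip at every arc that lies in no reversible interval. Stops in different blocks then satisfy (2). By Proposition 3.1, each block retains at most $2D$ stops, so the skeleton is one-way.

Consider a block of $\rho_a$-length $\ell$. A minimal cover of its arcs by reversible intervals covers each arc at most twice. Closing each interval by its return arc gives an Eulerian multigraph of length at most $6\cdot2\ell$. After one copy of the block is removed, the rest contains a path from the last stop of the block to the first. So the block has closed length at most $12\ell$. The values $\ell$ sum to at most $e$. □

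For *prices* $p\in\mathbb N^V$, let $p(Q)$ be the total price of the stops of $Q$.

**Lemma 3.3.** *Given a frame $(a,b,e)$ and prices $p$, one can find a trip $Q$ that fits the frame and satisfies $w(Q)-p(Q)\ge w(S)-p(S)$ for every one-way trip $S$ for that frame. This takes $(n+e)^{O(D^2)}$ arithmetic operations.*

*Proof.* A *load* is a multiset of at most $D$ parcels that respects the demands. A *label* lists between 1 and $2D$ distinct non-depot cities, their times in $\{0,\dots,e\}$, and the loads before, between and after them. Consecutive times must obey the inequality in (i). At a stop $v$, all parcels destined for $v$ leave the load, and parcels with source $v$ may join it. The *value* of a label is the revenue of the parcels that join, minus the prices of its stops. There are $(n+e)^{O(D^2)}$ labels.

A *chain* is a sequence of labels $X_1,\dots,X_h$ in which, at each junction, the loads agree and the times obey (i). Cities may repeat in a chain. If stop $x$ precedes stop $y$, then

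$$\rho_a(x,y)\le\tau_y-\tau_x.\tag{3}$$

The *width* of a chain is the time from the last stop of $X_1$ to the first stop of $X_h$, or zero if $h=1$.

We define *certified* chains recursively. A single label is certified. A longer chain is certified if, for some $l<h$:

- the chains $X_1,\dots,X_l$ and $X_{l+1},\dots,X_h$ are certified, and each has at most half the width of the whole;
- inequality (2) holds between the stops of $X_i$ and those of $X_j$, for all $i<j$ in $\{1,l,l+1,h\}$.

The groups of a non-empty one-way trip form a certified chain. To see this, take the largest $l<h$ for which the first part has at most half the width. Then so has the second part, and we can recurse.

We next show by induction that in a certified chain

$$\rho_a(y,x)\ge2(\tau_y-\tau_x)\tag{4}$$

whenever $x$ lies in an earlier label than $y$, and $x\in X_1$ or $y\in X_h$. Let $x\in X_1$. Induction covers $y$ in the first part, and the tests cover $y$ in $X_{l+1}$ or $X_h$. Otherwise let $z$ be the last stop of $X_{l+1}$. The width condition gives $\tau_y-\tau_z\le\tau_z-\tau_x$, so

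$$\rho_a(y,x)\ge\rho_a(z,x)-\rho_a(z,y)>5(\tau_z-\tau_x)-(\tau_y-\tau_z)\ge2(\tau_y-\tau_x).$$

The case $y\in X_h$ is symmetric, with $z$ the first stop of $X_l$.

Now we show that a certified chain repeats no city. By induction, it suffices to consider a stop $x$ in the first part and a stop $y$ in the second part at the same city. Choose $z\in X_l$ and $z'\in X_{l+1}$, taking $z=x$ if $x\in X_l$ and $z'=y$ if $y\in X_{l+1}$. Put $r_1=\tau_z-\tau_x$, $r_2=\tau_{z'}-\tau_z$ and $r_3=\tau_y-\tau_{z'}$. From (3), the test on $z,z'$, and (4) for the two parts, we get

$$\begin{aligned}2r_1&\le\rho_a(z,x)\le r_2+r_3,\\ 2r_2&<\rho_a(z',z)\le r_3+r_1,\\ 2r_3&\le\rho_a(y,z')\le r_1+r_2.\end{aligned}$$

Adding these gives a contradiction.

Hence a certified chain that starts and ends empty, and meets the last condition in (i), describes a trip that fits the frame. The demands are respected because all parcels of one commodity are on board together.

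Whether two certified chains may be joined depends only on their end labels and their numbers of labels. So dynamic programming finds the best certified chain for each first label, last label and $h\le n$. We return the best resulting trip, or the empty trip if that is better. □

### 3.3 Closed Pieces

Put $q=2D+3$. In the next lemma, the capacity affects the number of legs of a piece but not the bound on the total length.

**Lemma 3.4.** *Let $P$ be a trip from $a$ to $b$. There are a subtrip $P_0$ from $a$ to $b$ and subtrips $J_1,\dots,J_m$, each $J_i$ cut into at most $q$ segments called legs, such that*

$$\sum_i\rho^\circ(J_i)\le48\rho(P).$$

*Moreover, each parcel of $P$ belongs to the skeleton of $P_0$, or is a parcel of some $J_i$ joining two different legs, or belongs to the skeleton of a leg.*

*Proof.* Call a trip $J$ *flat* if it can be cut into at most $2D+2$ segments of total excess at most $\rho^\circ(J)/24$. A single stop is flat. Call a trip *tame* if all its proper segments are flat.

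Start with $P_0=P$. As long as $P_0$ has a segment that is not flat, choose an inclusion-minimal one, $J$, and set a copy of it aside. This copy is tame. Mark the first and last stops of $J$, and those of its stops that are ends of parcels of $P_0$ outside $J$. By Proposition 3.1, the marked stops $u_1,\dots,u_r$ number at most $2D+2$. Delete from $P_0$ the parcels of $J$ and the unmarked stops of $J$.

The length of $P_0$ falls by the sum of the excesses of the segments from $u_i$ to $u_{i+1}$. This is at least the total excess of the $r$ segments obtained by cutting $J$ just before $u_2,\dots,u_r$. As $J$ is not flat, the length falls by more than $\rho^\circ(J)/24$. So the process ends, and the trips set aside have total closed length at most $24(\rho(P)-\rho(P_0))$.

All segments of the final $P_0$ are flat. Its blocks are therefore tame, and by Lemma 3.2 their total closed length is at most $12\rho(P_0)$. These blocks and the trips set aside form the first *generation*. It has total closed length at most $24\rho(P)$, and it contains all parcels of $P$ outside the skeleton of $P_0$.

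Discard trips with a single stop, and let $J$ be any other member of a generation. Without its last stop, $J$ is flat. Making that stop a leg of its own, we can cut $J$ into at most $q$ legs of total excess at most $\rho^\circ(J)/24$. Apply Lemma 3.2 to each leg. The resulting blocks are proper segments of $J$, so they are tame. Their total closed length is at most $\rho^\circ(J)/2$. Put them into the next generation. Every parcel of $J$ that is not passed on either joins two legs or lies in the skeleton of a leg.

The number of stops per trip decreases, so the construction ends. Let the $J_i$ be the members of all generations. Since the total closed length at least halves in each generation, the bound follows. □

## 4 A Constant-Factor Algorithm

In this section we collect profitable closed pieces and raise the prices of their cities, until no more can be found. The prices then serve as prizes in an orienteering problem.

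### 4.1 Restoring Single Visits

Given trips $Q_1,\dots,Q_m$, define the *accumulated price* $p_i(v)$ as the total revenue of the parcels of $Q_1,\dots,Q_{i-1}$ that have an end at $v$.

**Lemma 4.1.** *One can compute subtrips of $Q_1,\dots,Q_m$ with pairwise disjoint sets of stops and total revenue at least $\sum_i\big(w(Q_i)-p_i(Q_i)\big)$.*

*Proof.* Give each city to the last trip containing it, and keep a parcel if its trip receives both ends. A lost parcel of $Q_i$ has an end on some $Q_j$ with $j>i$. Its revenue is therefore counted in $p_j(Q_j)$. □

### 4.2 The Pricing Problem

**Lemma 4.2.** *There is an algorithm that takes an integer directed metric $\rho$, cities $a,b$ and an integer $L\ge1$, and performs $(n+L)^{O(D^2)}$ arithmetic operations. It either fails or returns a trip $Q$ of one of two types:*

*(i) the walk $a,Q,b$ has length at most $L$, and $w(Q)\ge L$;*

*(ii) $\rho^\circ(Q)\le48L$ and $w(Q)>\rho^\circ(Q)$.*

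*It does not fail if some trip $P$ from $a$ to $b$ has $\rho(P)\le L$ and $w(P)\ge433L$.*

*Proof.* If $\rho(a,b)>L$ the algorithm fails. Otherwise it examines three kinds of candidates, and fails only if none has type (i) or (ii).

1. The trip given by Lemma 3.3 for the frame $(a,b,L-\rho(a,b))$ and zero prices.
2. Every trip with at most $qD$ parcels and no idle stops.
3. One trip for each sequence of at most $q$ frames $(a_r,b_r,e_r)$ with $e_r\le L$. For $r=1,2,\dots$, obtain $Q_r$ from Lemma 3.3 with the $r$th frame and prices $2p_r$, where $p_r$ is accumulated from $Q_1,\dots,Q_{r-1}$. Then apply Lemma 4.1 and concatenate the subtrips.

Suppose that $P$ exists and the algorithm fails. Decompose $P$ by Lemma 3.4. Because of the first candidate, the skeleton of $P_0$ has revenue less than $L$.

Let $J$ be one of the $J_i$, so that $\rho^\circ(J)\le48L$. At most $qD$ of its parcels join different legs. They form a candidate of the second kind, of closed length at most $\rho^\circ(J)$. Their revenue is therefore at most $\rho^\circ(J)$.

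Next consider the candidate $Q$ of the third kind whose frames give the first stops, last stops and excesses of the legs of $J$. Each subtrip fits its frame, so $\rho^\circ(Q)\le\rho^\circ(J)$. Hence $w(Q)\le\rho^\circ(J)$.

Let $S_r$ be the skeleton of leg $r$, and put $X=\sum_r w(Q_r)$ and $Y=\sum_r p_r(Q_r)$. Comparing each $Q_r$ with the empty trip gives $X-2Y\ge0$. The $S_r$ have disjoint sets of stops and a parcel has two ends, so $\sum_r p_r(S_r)\le2X$. Comparing each $Q_r$ with $S_r$ thus gives $X-2Y\ge\sum_r w(S_r)-4X$. Together with Lemma 4.1,

$$\sum_r w(S_r)\le(5X-2Y)+3(X-2Y)=8(X-Y)\le8w(Q)\le8\rho^\circ(J).$$

Summing over all $J_i$ gives $w(P)<L+9\cdot48L=433L$, a contradiction. □

### 4.3 Creating Spare Time

**Lemma 4.3.** *Let $\mathrm{OPT}>0$. Either a feasible subtour with at most $D$ parcels earns at least $\mathrm{OPT}/1600$, or there is a trip $P^*$, from some $a$ to some $b$, with $w(P^*)\ge\mathrm{OPT}/800$ and*

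$$t(s,a)+t(a,b)+t(b,s)+400\big(t(P^*)-t(a,b)\big)\le T.$$

*Proof.* Scan the non-depot stops of an optimal subtour. As soon as the current segment has revenue at least $\mathrm{OPT}/800$, complete it and start a new one.

Suppose 400 segments are completed, and let $P^*$ be one of least excess. Replacing each of them by a direct arc saves at least 400 times that excess. The resulting route still passes through $s,a,b,s$ in this order, which proves the inequality.

Otherwise, remove the last stop of each completed segment. This leaves at most 400 segments, each of revenue below $\mathrm{OPT}/800$. The parcels outside them have revenue above $\mathrm{OPT}/2$. Each passes over one of the at most 800 arcs incident with the depot or a removed stop. Keep the parcels on the best such arc, and skip all idle stops. □

### 4.4 The Combined Algorithm

**Theorem 4.4.** *Let Assumption 1.1 hold, and suppose we have a polynomial-time $\alpha$-approximation algorithm for orienteering in the metric $t$. Then the revenue MSP can be approximated within $C\alpha$, where $C=1.28\cdot10^7$, in time $(nD)^{O(D^2)}$ times a polynomial in the input size.*

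*In particular, by [18], there is an absolute constant $\gamma$ such that for every fixed $D$ the revenue MSP in directed metrics has a deterministic polynomial-time $\gamma$-approximation.*

*Proof.* We try all values of each guessed quantity and return the best feasible subtour found. Assume $\mathrm{OPT}>0$.

*Rounding.* Guess the largest revenue $\bar w$ of a parcel in an optimal subtour, and delete the commodities of larger revenue. Replace each $w_k$ by $2000n\lfloor2nDw_k/\bar w\rfloor$. A subtour has at most $nD$ parcels, so this costs a factor of at most 2. From now on $w$ and OPT refer to the new revenues. The revenue of any trip is a multiple of $2000n$ and is at most $4000n^3D^2$.

The first case of Lemma 4.3 is handled by enumeration. In the second case, guess $a$, $b$ and the integer $B=w(P^*)/2000\ge n$. Put

$$T_0=t(s,a)+t(a,b)+t(b,s),\qquad\xi=\frac{T+1/2-T_0}{400},\qquad g(u,v)=\Big\lceil\frac{B\,t_a(u,v)}{\xi}\Big\rceil,$$

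with $t_a$ as in Section 3.1. Then $\xi>0$ and $g$ is a directed metric. Since $t_a(P^*)\le\xi$, we have $g(P^*)\le B+n\le2B$. As times are integers, any subtour taking time at most $T_0+400\xi$ is feasible.

*Raising the prices.* We keep a list of trips, initially empty, and the prices $p$ accumulated from the whole list. In each round we apply Lemma 4.2 with $L=4B$ and the directed metric

$$\rho(u,v)=g(u,v)+2p(v)\quad(u\ne v).$$

If it returns a trip $Q$ of type (i), then the walk $a,Q,b$ has $t_a$-length at most $4\xi$. The subtour $s,Q,s$ takes time at most $T_0+4\xi$ and earns at least $4B$, and we stop.

If it returns a trip $Q$ of type (ii), then

$$w(Q)>g^\circ(Q)+2p(Q)\qquad\text{and}\qquad g^\circ(Q)\le192B.\tag{5}$$

We append $Q$ to the list and continue. Each such round raises some price by at least 1. By (5), only prices below $4000n^3D^2$ are raised. So the number of rounds is polynomial.

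*Connecting the pieces.* It remains to treat the case that the algorithm of Lemma 4.2 fails. Since $w(P^*)=2000B\ge433L$, we must then have $\rho(P^*)>4B$. As $g(P^*)\le2B$, it follows that $p(P^*)>B$.

The cycle $s,P^*,s$ takes time at most $T_0+\xi$. So the orienteering algorithm, with prizes $p$ and this time limit, returns a cycle $Z$ through $s$ with $p(Z)>B/\alpha$. A parcel contributes to only two prices. Hence the listed trips that share a city with $Z$ have total revenue above $B/(2\alpha)$.

Among these trips choose a minimal family $\mathcal F$ of total revenue at least $B/(2\alpha)$. Without any one member, its revenue is below $B/2$. By (5),

$$\sum_{Q\in\mathcal F}g^\circ(Q)\le B/2+192B,\qquad\text{and so}\qquad\sum_{Q\in\mathcal F}t^\circ(Q)\le193\xi.$$

For each $Q\in\mathcal F$, interrupt $Z$ at a shared city and go twice round the closed route of $Q$. This traverses $Q$ from its first stop to its last. The whole walk takes time at most $T_0+387\xi$.

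Apply Lemma 4.1 to $\mathcal F$ in list order. Prices accumulated within $\mathcal F$ are at most those accumulated within the whole list. By (5), the disjoint subtrips therefore retain at least half the revenue of $\mathcal F$. Carry them out along the walk, and skip all other intermediate visits. The result is a feasible subtour of revenue at least

$$\frac B{4\alpha}\ge\frac{\mathrm{OPT}}{6.4\cdot10^6\,\alpha}.$$

The factor 2 lost in rounding gives the stated constant. □

Finally we return to the objective of [15], for costs proportional to travel time.

**Corollary 4.5.** *Let $D$ be fixed, let Assumption 1.1 hold, and let the travel cost be $c=\mu t$ with $\mu\ge0$. In polynomial time one can find a feasible subtour $Y$ such that, for every feasible subtour $X$,*

$$w(Y)-c(Y)\ge\frac{w(X)}{2\gamma}-c(X).$$

*Proof.* Let $R$ range over the powers of two between $1/(2\gamma)$ and $nD\max_k w_k$. Call a time limit *successful* if the algorithm of Theorem 4.4 earns at least $R$ with it, and call $-1$ unsuccessful. If $T$ is successful, bisection finds a successful $T'\le T$ such that $T'-1$ is unsuccessful. Record the subtour found for $T'$. Let $Y$ be the most profitable among the recorded subtours and the empty subtour.

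If $w(X)=0$, the empty subtour suffices. Otherwise consider the $R$ with $\gamma R\le w(X)<2\gamma R$. Every limit of at least $t(X)$ is successful, so $T'\le t(X)$. The subtour recorded for this $R$ earns more than $w(X)/(2\gamma)$ and costs at most $c(X)$. □

We have not tried to optimise $C$. By Theorem 2.3, no ratio below 2 holds for all fixed capacities unless $\mathcal P=\mathcal{NP}$. Whether $2+\varepsilon$ is also achievable with a time limit remains open.
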